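# The Cost of Finding Treatment Effect Heterogeneity in Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to find the covariates that drive a heterogeneous treatment effect in a panel with low-rank confounding. Suppose the effect can be evaluated by reading $d$ of $p$ covariates. With cross-sectional data, greedy trees can miss these covariates, and the best known algorithms take time $p^{\Omega(d)}$. We show that if each covariate is updated with probability $\theta$ per period, the exponent is of order $1+\theta d$, whatever values the covariates take. It suffices to examine $2\lfloor\theta d\rfloor+1$ covariates at a time, and one at a time suffices exactly when $\theta d<1$. Under a coverage condition, a single tree on the selected covariates then recovers the effect up to an additive constant, for general treatment patterns and factors of any strength. In square panels with staggered adoption, it attains the minimax rate for Lipschitz effects of three or more covariates. Reductions from noisy sparse parity show that, if that problem is as hard as conjectured, the order of the exponent is optimal and the selection error is optimal up to logarithms.

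## 1 Introduction

Consider $n$ units followed for $T$ periods, some of which are exposed to an intervention in some periods. A retailer, for instance, promotes a product in different stores in different weeks and records $p$ covariates, such as the prices of other goods. The effect of the promotion depends on a few of these covariates, and the retailer wants to know which ones and how.

Levi, Paulson, Perakis and Zhang [1] proposed the Panel Clustering Estimator (PaCE) for this task. It models untreated outcomes by a low-rank matrix and the effect by one greedily grown tree. Their experiments suggest that panel structure lets one tree compete with a forest. Their theory leaves open whether a greedy search finds the right covariates. It forces splits on every covariate, which gives a bias bound of order $\ell^{-c/p}$ with $\ell$ leaves, and it allows $\ell=O(\log n)$.

The difficulty is real. An effect can depend on $d$ covariates and be independent of every $d-1$ of them. We show that panels can overcome this through a feature that cross-sections lack: from one period to the next, most covariates of a unit stay where they were. We assume that each covariate is updated with probability $\theta$ per period. Only the timing must be random. The values may be dependent, nonstationary and confounded with the untreated outcomes. We make the following contributions.

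**The exact order of the search (Theorems 3.1 and 3.5).** We identify the number $k(d,\theta)$ of covariates that must be examined together. It lies between $\lfloor\theta d\rfloor$ and $2\lfloor\theta d\rfloor+1$. When $\theta d<1$, a greedy search finds interactions of order $d$ in time linear in $p$.

**Minimax estimation with one tree (Theorem 3.3 and Corollary 3.4).** A tree on the selected covariates recovers the effect up to a constant at a polynomial rate, with logarithmic dependence on $p$. No condition relates the treatment pattern to the factors. The treatment may even cover the whole panel.

**Matching computational lower bounds (Theorem 3.6).** Under the noisy sparse parity conjecture, time $p^{\Omega(\theta d)}$ is necessary. Moreover, reducing the squared error below $(nT)^{-1/2}$ by more than logarithmic factors takes time $p^{\Omega(d)}$ for every fixed $\theta$.

### 1.1 Related literature

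For low-rank panels, [2, 3] estimate an average effect or a single coefficient, and [1] extends [2] to $O(\log n)$ clusters. Unit-level effects under randomized assignment are studied in [4]. High-dimensional panel methods such as [5, 6] start from a given dictionary of regressors, which has size $p^{\Theta(d)}$ if it includes all interactions of order $d$. Our assumptions and those of [1] are not nested. We drop their identification and signal strength conditions and add a condition on how covariates change.

With independent observations, guarantees for greedy trees rely on conditions such as sufficient impurity decrease [7]. For pure interactions, greedy trees can need $e^{\Omega(p)}$ observations [8].

Learning theory has shown that dependence over time can remove such barriers. Trees and functions of few variables can be learned from a uniform random walk on the hypercube [9, 10, 11], and graphical models can be learned from Glauber dynamics [12]. The idea of comparing nearby observations comes from this work and from pick-and-freeze sensitivity analysis [13]. The random walk results rely on a product distribution. Without one, the cost depends on the update rate, and we determine that dependence. We also allow for confounding and obtain optimal statistical rates.

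Several tools are borrowed.

- The polynomial in Lemma 2.4 is Selberg's lower-bound sieve [14]. Its degree bound appears in dual form in [15, Theorem 27].
- Controlling confounding by duality between the nuclear and spectral norms is the approach of [3].
- Using observations with unchanged covariates as controls follows the use of stayers in [16].

### 1.2 General notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_\star$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product. A set $\Omega$ of entries has indicator matrix $1_\Omega$. We put $\langle A,A'\rangle_\Omega=\sum_\Omega A_{zt}A'_{zt}$ and $\|A\|_\Omega^2=\langle A,A\rangle_\Omega$.

The factorization norm $\gamma_2(A)$ is the minimum of $\max_z\|u_z\|\max_t\|v_t\|$ over representations $A_{zt}=\langle u_z,v_t\rangle$. It satisfies
$$\|A\circ A'\|\le\gamma_2(A)\|A'\|,\qquad \gamma_2(A)\le\sqrt{\operatorname{rank}A}\,\max_{z,t}|A_{zt}|. \tag{1}$$
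The first inequality is Schur's, and the second is in [17].

For functions on $[0,1)^p$, $\|\cdot\|_2$ and $\operatorname{Var}$ refer to Lebesgue measure. Unless stated otherwise, $C$ and the constant hidden by $\lesssim$ are absolute.

## 2 Model and algorithm

We use the model of [1] with one treatment. We observe covariates $X^{zt}\in[0,1)^p$, treatment indicators $W_{zt}\in\{0,1\}$, and outcomes
$$O_{zt}=M_{zt}+f(X^{zt})W_{zt}+E_{zt}.$$
The effect satisfies $|f|\le1$ and depends only on an unknown set $S$ of $s$ covariates.

We assume that $f$ has *depth* at most $d$, where $1\le d\le s$. This means that $f(x)$ can be evaluated by reading at most $d$ coordinates in $S$, each chosen on the basis of those already read. One can always take $d=s$. A regression tree of depth $d$ may involve as many as $2^d-1$ covariates.

**Assumption 2.1 (Random update times).** Fix $\theta\in(0,1)$. For $t\ge2$ there are proposals $\xi^{zt}\in[0,1)^p$ and observed indicators $B^{zt}\in\{0,1\}^p$ such that
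$$X^{zt}_j=\begin{cases}\xi^{zt}_j&\text{if }B^{zt}_j=1,\\ X^{z,t-1}_j&\text{if }B^{zt}_j=0.\end{cases}$$
There is a filtration $(\mathcal F_t)$ such that $\mathcal F_t$ contains the covariates and indicators before time $t$, and the treatments and proposals up to and including time $t$. Given $\mathcal F_t$, the variables $B^{zt}_j$, for $z\in[n]$ and $j\in[p]$, are independent Bernoulli$(\theta)$.

This is the timing model that Calvo [18] introduced for prices. Treatments and proposals may depend arbitrarily on latent factors and past covariates.

Known unequal rates $\theta_j\le\theta$ are covered too. When covariate $j$ is not updated, record a dummy update with probability $(\theta-\theta_j)/(1-\theta_j)$. A dummy update corresponds to a proposal equal to the current value.

**Assumption 2.2 (Noise).** The matrix $E$ is independent of $\mathcal F_T$ and the update indicators taken together. It satisfies $\mathbb E\,e^{\langle A,E\rangle}\le e^{\|A\|_F^2/2}$ for all $A$.

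The noise may be correlated across units and periods, and its variance may depend on $(z,t)$.

We work with first differences. For each *pair* $(z,t)$ with $t\ge2$, let
$$D_{zt}=O_{zt}-O_{z,t-1},\qquad L_{zt}=M_{zt}-M_{z,t-1},\qquad e_{zt}=E_{zt}-E_{z,t-1}.$$
For a function $h$, put $(\partial h)_{zt}=h(X^{zt})-h(X^{z,t-1})$, and write $G=\partial f$. Let $\Omega$ be the set of pairs with $W_{z,t-1}=W_{zt}=1$, and let $N=|\Omega|\ge1$. Then
$$D=G+L+e\quad\text{on }\Omega .$$

**Assumption 2.3 (Untreated outcomes).** $\gamma_2(L)\le\Gamma$ and $\|L\|_\star\le\nu$, where $\Gamma\ge1$.

If $M$ has rank at most $r$ and entries in $[-1,1]$, this holds with $\Gamma=2\sqrt r$ and $\nu=2\sqrt{rnT}$. The matrix $M$ may be random and may depend on all other variables.

The method takes $s,d,\theta,\Gamma,\nu$ and a failure probability $\delta$ as inputs. It first selects covariates and then fits a tree.

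### 2.1 Selecting the covariates

Define $k=k(d,\theta)$ as the least degree of a polynomial $P$ such that
$$\mathbb E\,P(V)=0\ \text{ for }V\sim\mathrm{Bin}(d,\theta),\qquad P(v)\ge1\ \text{ for }v=1,\dots,d. \tag{2}$$

**Lemma 2.4.** We have $\lfloor\theta d\rfloor\le k\le\min\{d,\,2\lfloor\theta d\rfloor+1\}$. Moreover, $k=1$ if and only if $\theta d<1$.

For $J\subseteq[p]$, let $\Omega_J$ consist of the pairs in $\Omega$ at which no covariate in $J$ is updated. For $U$ disjoint from $J$, define
$$\Psi^{J,U}_{zt}=1_{\Omega_J}(z,t)\prod_{j\in U}(B^{zt}_j-\theta),$$
$$\operatorname{score}(J,U)=\big|\langle D\circ D,\Psi^{J,U}\rangle\big|+2\nu\,\big\|D\circ\Psi^{J,U}\big\|.$$
With $C_0$ a sufficiently large absolute constant, set
$$\Lambda=s+k\log p+\log(2nT/\delta),\qquad \lambda=C_0\Big(\Lambda^{3/2}\sqrt N+\Gamma\nu\Lambda\sqrt{n+T}\Big). \tag{3}$$

> **Algorithm 1 (Selecting the covariates).** Start with $J=\emptyset$.
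>
> **Step 1.** Compute $\operatorname{score}(J,U)$ for all $U\subseteq[p]\setminus J$ with $1\le|U|\le\min\{k,s-|J|\}$.
>
> **Step 2.** If some score exceeds $\lambda$, add the set with the largest score to $J$ and return to Step 1. Otherwise output $\hat J=J$.

The algorithm evaluates at most $sp^k$ scores. The first term of the score asks whether outcomes move more when the covariates in $U$ are updated. Movements in $M$ could cancel that signal, but a cancellation would make the second term large. Restricting to $\Omega_J$ removes the contribution of the covariates already found, without estimating it.

### 2.2 Estimating the effect within each cluster

Fix a resolution $m\le nT$, and split each selected covariate into $m$ equal intervals. This gives a tree with $m^{|\hat J|}$ leaves. Let $\mathcal H$ be the set of functions with values in $[-1,1]$ that are constant on its leaves. We solve
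$$(\hat h,\hat L)\in\operatorname*{argmin}\Big\{\|D-\partial h-L'\|_\Omega^2:\ h\in\mathcal H,\ \gamma_2(L')\le\Gamma,\ \|L'\|_\star\le\nu\Big\}. \tag{4}$$
This is a semidefinite program whose size does not depend on $p$.

## 3 Theoretical guarantees

We first bound the error due to omitted covariates, then the error of the fitted tree, and finally give lower bounds.

### 3.1 Selection error

The Krawtchouk polynomials $K_0,\dots,K_d$ are defined by
$$K_j\Big(\sum_ib_i\Big)=\sum_{|U|=j}\psi_U(b),\qquad \psi_U(b)=\prod_{i\in U}(b_i-\theta),\qquad b\in\{0,1\}^d.$$
They have degrees $0,\dots,d$ and are orthogonal under $\mathrm{Bin}(d,\theta)$. Fix a solution $P$ of (2) of degree $k$. Since it has mean zero, $P=\sum_{j=1}^kc_jK_j$. Put
$$C_P=1+\sum_{j=1}^k|c_j|\binom sj .$$
When $\theta d<1$, we can take $C_P=1+s/(1-\theta d)$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, there is an event $\mathcal E$ of probability at least $1-\delta$, defined without reference to $M$, with the following property. On $\mathcal E$, if Assumption 2.3 holds, then $\hat J\subseteq S$ and
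$$\sum_{(z,t)\in\Omega_{\hat J}}\big(f(X^{zt})-f(X^{z,t-1})\big)^2\lesssim C_P\,\lambda .$$

Thus nothing outside $S$ is selected, and the effect barely changes while the selected covariates stay fixed. The theorem needs no smoothness of $f$ and no condition on the distribution of the covariate values. When $\theta d\le1/2$, its constants are polynomial in $s$.

### 3.2 Estimation error

To estimate $f$ on the whole domain, we need the observations to cover it. The next condition plays the role of Assumption 3.1 in [1]. A *cube* is one of the $m^s$ cells of the grid on $[0,1)^S$.

**Assumption 3.2 (Coverage).** For some $\kappa\in(0,1]$, the following hold for every cube $Q$.

(a) For every $j\in S$ and every grid interval $I$, there are at least $\kappa N/m^{s+1}$ pairs in $\Omega$ at which $X^{z,t-1}_S\in Q$, the only updated covariate in $S$ is $j$, and $X_j^{zt}\in I$.

(b) At most $N/(\kappa m^s)$ pairs in $\Omega$ have $X_S^{z,t-1}\in Q$, and at most that many have $X_S^{zt}\in Q$.

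Lemma B.1 verifies this condition for independent proposals with densities bounded above and below, once $N$ exceeds $m^{s+1}$ by logarithmic factors. The densities may vary across units and periods.

Let $\omega$ be the largest oscillation of $f$ on a cube.

**Theorem 3.3.** On $\mathcal E$, if Assumptions 2.3 and 3.2 hold, then
$$\operatorname{Var}(\hat h-f)\lesssim\frac{C_P}{\kappa^3(1-\theta)^{2s}}\Big(\omega^2+\frac{m^s}{N}+\frac{\lambda}{N}\Big).$$

The loss ignores an additive constant, as it must: when $W\equiv1$, a constant effect can be absorbed into $M$. Any estimate $\hat\tau$ of the average effect $\tau=N^{-1}\sum_\Omega f(X^{zt})$ supplies the constant. If $\hat h$ is shifted to have average $\hat\tau$ over $\Omega$, then Assumption 3.2(b) gives
$$\|\hat h-f\|_2^2\lesssim\kappa^{-1}\big(\operatorname{Var}(\hat h-f)+\omega^2\big)+(\hat\tau-\tau)^2.$$

**Corollary 3.4.** Suppose that $M$ has rank at most $r$ and entries in $[-1,1]$, that $f$ is $1$-Lipschitz in the supremum norm, and that $N\ge c\,nT$. Take $m=\lceil N^{1/(s+2)}\rceil$. On $\mathcal E$ and under Assumption 3.2, the following hold with constants depending on $s,d,\theta,\kappa,c$.

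(a) For every treatment pattern,
$$\operatorname{Var}(\hat h-f)\lesssim N^{-2/(s+2)}+\frac{r\Lambda^{3/2}}{\sqrt{\min(n,T)}} .$$

(b) Suppose each unit is treated during at most one interval of time, as in block designs and staggered adoption. After $O(\log nT)$ alternations between Algorithm 1 and re-estimation of $L$, Theorems 3.1 and 3.3 hold with $\lambda\lesssim r^3\Lambda^2(n+T)$. Hence
$$\operatorname{Var}(\hat h-f)\lesssim N^{-2/(s+2)}+\frac{r^3\Lambda^2}{\min(n,T)} .$$

The first term is the minimax rate for Lipschitz regression when $M$ and $S$ are known [19]. Take $n\asymp T$, fixed $r$, and $\Lambda=N^{o(1)}$. Then this term dominates for $s\ge7$ in (a) and for $s\ge3$ in (b). In these cases, neither the unknown factors nor the search among $p$ covariates changes the rate.

### 3.3 Lower bounds

The order $k$ in Theorem 3.1 is exact, in the following unconditional sense.

**Theorem 3.5.** Suppose $k=k(d,\theta)\ge2$, and let $S$ be any set of $d$ covariates. There is a panel with $T=2$, $W\equiv1$, $M=0$ and independent, identically distributed units that satisfies Assumptions 2.1 and 2.2 and has the following properties.

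- The effect depends only on $S$, and $\mathbb E\,G_{z2}^2$ is a positive constant depending only on $d$ and $\theta$.
- The $p$ covariates are independent and identically distributed.
- The outcomes are independent of the values and update indicators of any $k-1$ covariates.

A statistic of the outcomes and fewer than $k$ covariates therefore has the same law whether or not those covariates are relevant. In particular, when $\theta d\ge1$, no score based on one covariate can identify a relevant first split.

For unrestricted algorithms we reduce from *noisy sparse parity*. In that problem, $A\subseteq[p']$ is an unknown set of size $a$. One sees independent samples $(u,y)$, where $u$ is uniform on $\{\pm1\}^{p'}$ and $y$ is $\chi_A(u)=\prod_{i\in A}u_i$ with its sign flipped independently with probability $1/4$. Recovering $A$ is conjectured to take time $p'^{\,\Omega(a)}$, as the best known algorithms do [20].

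**Theorem 3.6.** Fix $\theta$, $a$ and any treatment pattern, and let $nT$ be large. In polynomial time, $nT$ noisy parity samples can be converted into data within total variation distance $1/10$ of either of the following panels.

(a) A panel with $p=\lceil1/\theta\rceil p'$, $s=d=\lceil1/\theta\rceil a$, $m=4$, and $\varepsilon^2=1/(64\log 2nT)$.

(b) A panel with $p=p'$, $s=d=a$, $m=2$, and $\varepsilon^2\asymp(nT)^{-1/2}\big(\theta^{-1}\log(pnT)\big)^{-5/2}$.

In both panels, Assumption 2.1 holds, $M=0$, and the noise is independent standard Gaussian. The effect takes the values $\pm\varepsilon$ and is constant on cubes. Assumption 3.2 holds for a constant $\kappa$, with probability tending to one as $N/T\to\infty$.

Given any efficiently computable $\hat h$ with $|\hat h|\le1$ and $\operatorname{Var}(\hat h-f)\le\varepsilon^2/9$, one can recover $A$ in polynomial time with probability at least $0.99$.

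To interpret this, take $n=T\le p$ and $W\equiv1$, and assume the conjecture. In (a), $a\ge\theta d/2$. So even an error of order $1/\log N$ requires time $p^{\Omega(\theta d)}$, whereas our method reaches $N^{-1/2}$ up to logarithms using $O(p^{2\theta d+1})$ scores. By (b), going below $N^{-1/2}$ by more than logarithms requires time $p^{\Omega(d)}$, even when $\theta d<1$.

## 4 Discussion and Future Work

In a panel, the cost of finding an interaction is governed by how many of its covariates change between observations. This gives a setting in which panel structure provably helps a greedy method, as [1] suggested it might. It also gives a reason to record data more frequently, since doing so lowers $\theta$.

The results are theoretical, and we have not evaluated the method empirically or optimized its constants. They do not cover covariates that drift in every period, dependent update times, noise variances that depend on the covariates, or treatment that responds to past noise. It is also open whether the faster rate in Corollary 3.4(b) can be achieved efficiently for every treatment pattern.

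## A Proofs for the selection error

### A.1 Proof of Lemma 2.4

Interpolation on $\{0,\dots,d\}$ gives $k\le d$, and clearly $k\ge1$. A linear polynomial with mean zero is a multiple of $v-\theta d$. Since $d>\theta d$, it can satisfy (2) exactly when $\theta d<1$.

*Upper bound.* From the definition,
$$K_j(0)=\binom dj(-\theta)^j,\qquad K_j(1)=K_j(0)\Big(1-\frac j{\theta d}\Big).$$
Take $j=\lfloor\theta d\rfloor+1\le d$. Then $K_j$ has a root $v_0\in(0,1)$. The polynomial $q(v)=K_j(v)/(v-v_0)$ has degree $j-1$, so orthogonality gives $\mathbb E[(V-v_0)q(V)^2]=0$. Therefore
$$P(v)=1+\frac{(v-1)\,q(v)^2}{(1-v_0)\,\mathbb E\,q(V)^2}$$
satisfies (2). Its degree is $2j-1$.

*Lower bound.* Let $j=\lfloor\theta d\rfloor\ge1$, and let $\beta_v$ denote the binomial probabilities. Since $\theta/(1-\theta)\ge j/(d-j)$, we have $\beta_v/\beta_0\ge j^v/v!\ge\binom jv$ for $v\le j$. Hence
$$\mu_v=\beta_v-\beta_0(-1)^v\binom jv$$
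is nonnegative, and $\mu_0=0$. A $j$-th finite difference annihilates polynomials of degree less than $j$. So $\mu$ is a probability law on $\{1,\dots,d\}$ that gives each such polynomial its binomial mean. No such polynomial can satisfy (2). ∎

### A.2 A sieve inequality for trees

The next lemma is the main step. If no covariate is updated, the effect does not change. This one fact forces the squared change to correlate with the updates of some set of at most $k$ covariates.

**Lemma A.1.** Let $g:\{0,1\}^I\to\mathbb R$ be computed by a decision tree of depth at most $d$, with $g(0)=0$. If $b$ has independent Bernoulli$(\theta)$ coordinates, then
$$\mathbb E\,g^2\le\sum_{U\subseteq I,\ 1\le|U|\le k}c_{|U|}\,\mathbb E[g^2\psi_U].$$

*Proof.* Add $d$ dummy coordinates, and extend the tree so that every path reads exactly $d$ distinct coordinates. Let $R$ be the set read on input $b$, and let $V=\sum_{i\in R}b_i$.

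If $V=0$, then $b$ follows the same path as the zero vector, so $g(b)=0$. By (2), we therefore have pointwise
$$g^2\le g^2P(V)=\sum_{U\subseteq R,\ 1\le|U|\le k}c_{|U|}\,g^2\psi_U .$$
Given the leaf reached, $g$ is constant and the unread coordinates are still independent Bernoulli$(\theta)$. Thus $g^2\psi_U$ has conditional mean zero whenever $U\not\subseteq R$. We may therefore drop the restriction $U\subseteq R$ after taking expectations. A set containing a dummy coordinate then contributes zero, because $g$ does not depend on that coordinate. ∎

### A.3 The event $\mathcal E$

**Lemma A.2.** Let $x_{zt}=1_\Omega(z,t)\,\phi_{zt}(B^{zt})$, where the function $\phi_{zt}$ is determined by $(\mathcal F_t,E)$. Suppose $|\phi_{zt}|\le b_0$ and $\phi_{zt}$ has mean zero under Bernoulli$(\theta)^p$. For $y>0$, with probability at least $1-4nTe^{-y}$,
$$\Big|\sum x_{zt}\Big|\le b_0\sqrt{2Ny},\qquad \|x\|\le b_0\sqrt{8(n+T)y}.$$

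*Proof.* Reveal $E$ first, and then reveal the pairs in order of $t$ and, within a period, of $z$. By Assumptions 2.1 and 2.2, the $x_{zt}$ are martingale differences and membership in $\Omega$ is predictable.

By Hoeffding's lemma, the partial products of $\exp(\alpha x_{zt}-\alpha^2b_0^21_\Omega(z,t)/2)$ form a supermartingale for each real $\alpha$. So for each possible value $N_0\le nT$, the probability that $N=N_0$ and the first bound fails is at most $2e^{-y}$.

For the second bound we use the matrix Azuma inequality [21, Theorem 7.1]. It states that self-adjoint martingale differences $Y_i$ of dimension $n'$, with $Y_i^2\preceq A_i^2$ for fixed $A_i$, satisfy
$$\Pr\Big[\lambda_{\max}\Big(\sum Y_i\Big)\ge u\Big]\le n'\exp\Big(-\frac{u^2}{8\|\sum A_i^2\|}\Big).$$
Apply it to the symmetric dilations of the single-entry matrices that make up $x$. Here $n'\le n+T$ and $\|\sum A_i^2\|\le b_0^2(n+T)$. ∎

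Put $D_0=G+e$, and let $\Omega^0$ be the set of pairs that are untreated in both periods. We define $\mathcal E$ by requiring the following bounds for all $J\subseteq S$ and all $U\subseteq[p]\setminus J$ with $1\le|U|\le k$. We abbreviate $\Psi=\Psi^{J,U}$.

- **(E1)** $\|\Psi\|\lesssim\sqrt{(n+T)\Lambda}$ and $\|1_{\Omega_J}-(1-\theta)^{|J|}1_\Omega\|\lesssim\sqrt{(n+T)\Lambda}$.
- **(E2)** $|\langle e\circ e,\Psi\rangle|+|\langle e,G\circ\Psi\rangle|\lesssim\Lambda^{3/2}\sqrt N$.
- **(E3)** If $U\not\subseteq S$, then $\|D_0\circ\Psi\|\lesssim\Lambda\sqrt{n+T}$ and $|\langle D_0\circ D_0,\Psi\rangle|\lesssim\Lambda^{3/2}\sqrt N$.
- **(E4)** $\|G\|_{\Omega_J}^2\le\sum_{U'}c_{|U'|}\langle G\circ G,\Psi^{J,U'}\rangle+C\,C_P\sqrt{N\Lambda}$. The sum is over $U'\subseteq S\setminus J$ with $1\le|U'|\le k$.
- **(E5)** $\|e\circ1_{\Omega_J}\|+\|e\circ1_{\Omega^0}\|\lesssim\sqrt{n+T+\Lambda}$.
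- **(E6)** For every $m\le nT$ and every function $u$ of $x_S$ that is constant on cubes, $|\langle\partial u,e\rangle_\Omega|\lesssim\|\partial u\|_\Omega\sqrt{m^s+\Lambda}$.

There are at most $2^sp^k$ choices of $(J,U)$. It therefore suffices to show that each bound fails with probability at most $e^{-C\Lambda}$, for a large $C$.

*Bounds that are linear in $e$.* Condition on the covariates, update indicators and treatments. Differencing has operator norm at most $2$, so $\mathbb E\exp\langle A,e\rangle\le\exp(2\|A\|_F^2)$. This gives the bound on $\langle e,G\circ\Psi\rangle$, and also $\max|e_{zt}|\lesssim\sqrt\Lambda$. A union bound over nets of the unit spheres in $\mathbb R^n$ and $\mathbb R^{T-1}$ gives (E5). The matrices $\partial u\circ1_\Omega$ form a subspace of dimension at most $m^s$, and a net of its unit sphere gives (E6).

*The remaining bounds.* Truncate the entries of $e$ at $C\sqrt\Lambda$, which changes nothing on the event just described. Apply Lemma A.2 with $y=C\Lambda$. It gives (E1) and the bound on $\langle e\circ e,\Psi\rangle$ directly.

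For (E3), choose $j\in U\setminus S$. The indicator $B_j^{zt}$ enters neither $(D_0)_{zt}$ nor $1_{\Omega_J}(z,t)$. The factor $B_j^{zt}-\theta$ therefore makes the conditional mean zero, and the lemma applies.

For (E4), fix a pair and condition on $\mathcal F_t$ and on $B_J^{zt}=0$. Then $G_{zt}$ is a function of $B^{zt}_{S\setminus J}$ that vanishes at zero. It has a decision tree of depth at most $d$, because reading $B^{zt}_j$ reveals $X^{zt}_j$. By Lemma A.1,
$$G_{zt}^2\Big(1_{\Omega_J}(z,t)-\sum_{U'}c_{|U'|}\Psi^{J,U'}_{zt}\Big)$$
has nonpositive mean given $\mathcal F_t$. Its absolute value is at most $4C_P$. Center it and apply Lemma A.2.

Hence $\Pr(\mathcal E)\ge1-\delta$.

### A.4 Proof of Theorem 3.1

Since $D_0=D-L$ on $\Omega$,
$$\langle D_0\circ D_0,\Psi\rangle=\langle D\circ D,\Psi\rangle-2\langle L,D\circ\Psi\rangle+\langle L,L\circ\Psi\rangle. \tag{5}$$
By norm duality and (1),
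$$|\langle L,D\circ\Psi\rangle|\le\nu\|D\circ\Psi\|,\qquad|\langle L,L\circ\Psi\rangle|\le\nu\Gamma\|\Psi\|. \tag{6}$$

*No false selections.* Suppose $J\subseteq S$ and $U\not\subseteq S$. By (E1) and (E3),
$$\|D\circ\Psi\|\le\|D_0\circ\Psi\|+\Gamma\|\Psi\|\lesssim\Gamma\Lambda\sqrt{n+T}.$$
Together with (5), (6) and (E3), this gives $\operatorname{score}(J,U)\le\lambda$ once $C_0$ is large enough. By induction over the rounds, $\hat J\subseteq S$.

*Little is omitted.* Let $U\subseteq S\setminus\hat J$ with $1\le|U|\le k$. The algorithm has stopped, so $\operatorname{score}(\hat J,U)\le\lambda$. By (5), (6) and (E1),
$$|\langle D_0\circ D_0,\Psi^{\hat J,U}\rangle|\le\operatorname{score}(\hat J,U)+\nu\Gamma\|\Psi^{\hat J,U}\|\lesssim\lambda.$$
Expanding $D_0=G+e$ and using (E2) gives $|\langle G\circ G,\Psi^{\hat J,U}\rangle|\lesssim\lambda$. Now (E4) gives $\|G\|^2_{\Omega_{\hat J}}\lesssim C_P\lambda$. ∎

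## B Proofs for the estimation error

### B.1 Proof of Theorem 3.3

Let $\mathbb E_J$ denote Lebesgue averaging over the coordinates outside $J$. For $J\subseteq S$ and any function $u$ of $x_S$ that is constant on cubes,
$$\|u-\mathbb E_Ju\|_2^2\le\frac{\|\partial u\|^2_{\Omega_J}}{2\kappa N},\qquad\|\partial u\|_\Omega^2\le\frac{4N}{\kappa}\|u\|_2^2. \tag{7}$$
The second inequality follows from Assumption 3.2(b). For the first, the Efron–Stein inequality gives
$$\|u-\mathbb E_Ju\|_2^2\le\tfrac12\sum_{j\in S\setminus J}\mathbb E\big(u(x)-u(x^{(j)})\big)^2,$$
where $x^{(j)}$ is $x$ with coordinate $j$ resampled. By Assumption 3.2(a), the $j$-th expectation is at most $(\kappa N)^{-1}\sum(\partial u)^2_{zt}$, summed over the pairs in $\Omega$ at which $j$ is the only updated covariate in $S$. These sets of pairs are disjoint and lie in $\Omega_J$.

**Approximation.** Let $\bar f$ equal the average of $f$ on each cube, and put $h^\star=\mathbb E_{\hat J}\bar f\in\mathcal H$ and $R=\partial(f-h^\star)$. Since $|f-\bar f|\le\omega$, Theorem 3.1 and (7) give
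$$\|\bar f-h^\star\|_2^2\lesssim\frac{C_P\lambda/N+\omega^2}{\kappa},\qquad\|R\|_\Omega^2\lesssim\frac{C_P\lambda+N\omega^2}{\kappa^2}. \tag{8}$$

**The joint fit.** Let $u=\hat h-h^\star$, $H=\hat L-L$ and $Z=\partial u+H$. The pair $(h^\star,L)$ is feasible in (4), so $\|R+e-Z\|_\Omega\le\|R+e\|_\Omega$. Equivalently,
$$\|Z\|_\Omega^2\le2\langle Z,R\rangle_\Omega+2\langle H,e\rangle_\Omega+2\langle\partial u,e\rangle_\Omega .$$
We have $\|H\|_\star\le2\nu$, so (E5) with $J=\emptyset$ gives $|\langle H,e\rangle_\Omega|\lesssim\lambda$. With (E6), we obtain
$$\|Z\|_\Omega^2\lesssim\|R\|_\Omega^2+\lambda+\|\partial u\|_\Omega\sqrt{m^s+\Lambda}. \tag{9}$$

**Separating the effect from $L$.** On $\Omega_S$ we have $\partial u=0$, so $Z=H$ there. Put $\rho=(1-\theta)^s$. Since $\gamma_2(H)\le2\Gamma$, (1) and (E1) give
$$\big|\|H\|^2_{\Omega_S}-\rho\|H\|_\Omega^2\big|=\big|\langle H,H\circ(1_{\Omega_S}-\rho1_\Omega)\rangle\big|\lesssim\nu\Gamma\sqrt{(n+T)\Lambda}\lesssim\lambda .$$
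Therefore
$$\|\partial u\|_\Omega^2\le2\|Z\|_\Omega^2+2\|H\|_\Omega^2\lesssim\rho^{-1}\big(\|Z\|_\Omega^2+\lambda\big).$$
Substitute (9) and solve the quadratic inequality, using $\Lambda\lesssim\lambda$. This gives
$$\|\partial u\|_\Omega^2\lesssim\rho^{-2}\big(\|R\|_\Omega^2+\lambda+m^s\big).$$
By (7) with $J=\emptyset$, $\operatorname{Var}u\le\|\partial u\|_\Omega^2/(2\kappa N)$. The theorem now follows from (8) and
$$\operatorname{Var}(\hat h-f)\le3\big(\operatorname{Var}u+\|h^\star-\bar f\|_2^2+\omega^2\big).\qquad∎$$

### B.2 Proof of Corollary 3.4

We have $\omega\le1/m$. Part (a) follows by substituting $\Gamma=2\sqrt r$ and $\nu=2\sqrt{rnT}$ into (3).

For (b), constants may depend on $s,d,\theta$. The event $\mathcal E$ does not involve $L$. So we may subtract any data-dependent matrix $\tilde L$ from $D$ and apply both theorems with $L-\tilde L$ in place of $L$.

Take $\Gamma=4\sqrt r$, $\tilde L_0=0$ and $\nu_0=2\sqrt{rnT}$. Suppose that
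$$\gamma_2(\tilde L_i)\le2\sqrt r,\qquad\|L-\tilde L_i\|_\star\le\nu_i.$$
Let $\lambda_i$ be the threshold (3) for $\nu_i$. Run Algorithm 1 on $D-\tilde L_i$. It returns $J\subseteq S$ with $\|G\|^2_{\Omega_J}\lesssim\lambda_i$.

Put $\Pi=1_{\Omega^0}+(1-\theta)^{-|J|}1_{\Omega_J}$. Since $D=L+e$ on $\Omega^0$,
$$D\circ\Pi-L=L\circ(\Pi-1)+e\circ\Pi+(1-\theta)^{-|J|}\,G\circ1_{\Omega_J}.$$
At most $2n$ pairs lie outside $\Omega\cup\Omega^0$, and $L$ has Frobenius norm at most $2\sqrt{2n}$ on them. By (1), (E1) and (E5),
$$\|D\circ\Pi-L\|\lesssim\sqrt{r(n+T)\Lambda}+\sqrt{\lambda_i}.$$

Let $L'$ be the rank-$r$ truncated singular value decomposition of $D\circ\Pi$. Then $L'-L$ has rank at most $2r$, and $\|L'-L\|\le2\|D\circ\Pi-L\|$. Let $\tilde L_{i+1}$ be a point of $\{\gamma_2\le2\sqrt r\}$ nearest to $L'$ in nuclear norm. That set contains $L$, so this step at most doubles the nuclear norm error. We may therefore take
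$$\nu_{i+1}=Cr\Big(\sqrt{r(n+T)\Lambda}+\sqrt{\lambda_i}\Big).$$
Since $\sqrt N\le n+T$, substituting into (3) gives
$$\lambda_{i+1}\le Cr^3\Lambda^2(n+T)+\lambda_i/2 .$$
After $O(\log nT)$ rounds, $\lambda_i\lesssim r^3\Lambda^2(n+T)$. Solve (4) in the last round and apply Theorem 3.3. ∎

### B.3 Verifying coverage

**Lemma B.1.** Let $W$ be fixed. Suppose that the initial vectors $X^{z1}$ and the proposals $\xi^{zt}$ are mutually independent and independent of the update indicators. Suppose also that their marginal densities on $[0,1)^S$ lie in $[c,1/c]$. There are constants $C$ and $\kappa$, depending on $c,s,\theta$, such that Assumption 3.2 holds with probability at least $1-\delta$ whenever $N\ge Cm^{s+1}\log^2(2nT/\delta)$.

*Proof.* Regard the initial values as an update of every covariate at time $1$.

For (a), consider the event that all of $S$ is updated into $Q$ at time $t-1$, and that within $S$ only $j$ is updated at time $t$, into $I$. Its probability is at least $c^2\theta^{s+1}(1-\theta)^{s-1}m^{-s-1}$. These events are independent across pairs whose times have the same parity, and one parity contains at least $N/2$ pairs. Apply Chernoff's bound and a union bound over the $sm^{s+1}$ triples $(j,Q,I)$.

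For (b), let $w=\lceil\theta^{-1}\log(3snT/\delta)\rceil$. With probability at least $1-\delta/3$, each covariate in $S$ is updated in every $w$ consecutive periods of every unit. Condition on such indicators. Each $X_S^{zt}$ then has density at most $c^{-s}$, and the vectors whose times are congruent modulo $w$ are independent. Chernoff's bound in each residue class, with a union bound over classes and cubes, shows that every count in (b) is at most
$$2c^{-s}N/m^s+Cw\log(2wm^s/\delta).$$
The condition on $N$ makes this $O(N/m^s)$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3.5

The origin lies in the convex hull of the points $(K_1(v),\dots,K_{k-1}(v))$, for $v=1,\dots,d$. Otherwise, a separating linear functional would give a solution of (2) of degree less than $k$. So there is a law $\mu$ on $\{1,\dots,d\}$ under which $K_1,\dots,K_{k-1}$ have mean zero.

Draw $v\sim\mu$, and then a uniform vector in $\{0,1\}^S$ with $v$ ones. Let $\varrho$ be the density of this vector with respect to Bernoulli$(\theta)^S$. Then $\varrho(0)=0$. By symmetry, $\mathbb E[\varrho\psi_U]=0$ for $1\le|U|<k$. Hence $\mathbb E[\varrho(b)\mid b_U]=1$ whenever $|U|<k$.

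Let the initial values be uniform on $[0,\frac12)$, the proposals uniform on $[\frac12,1)$, and the noise standard Gaussian, all independent. Put $c=1/\max\varrho$ and $b(x)=(1\{x_j\ge\frac12\})_{j\in S}$. Define
$$f(x)=1\Big\{\Big(\sum_{j\in S}2x_j\Big)\bmod1<c\,\varrho(b(x))\Big\}.$$
Then $f(X^{z1})=0$ and $b(X^{z2})=B^{z2}_S$.

Fix $U$ with $|U|<k\le d$, and choose $j\in S\setminus U$. The variable $2X_j^{z2}\bmod1$ is uniform, and it is independent of all update indicators and all other covariates. Given the values and indicators of the covariates in $U$, the probability that $f(X^{z2})=1$ is therefore
$$c\,\mathbb E\big[\varrho(B^{z2}_S)\mid B^{z2}_{U\cap S}\big]=c.$$
This proves the independence, and it shows that $\mathbb E\,G_{z2}^2=c$. ∎

### C.2 Proof of Theorem 3.6

We work with real arithmetic and exact sampling of uniform and Gaussian variables.

**Making the labels Gaussian.** This step is in the spirit of [22]. Let $0<\alpha\le(64\log2nT)^{-1/2}$. Given a sample $(u,y)$, draw $Y\sim\mathcal N(\alpha,1)$. Then draw a sign $\eta$ with conditional mean $\min\{1,2\tanh(\alpha|Y|)\}$, and output $|Y|\,y\,\eta$.

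Given $|Y|$, the sign of $Y$ has mean $\tanh(\alpha|Y|)$. The sign $y\eta\chi_A(u)$ has the same conditional mean whenever $|Y|\le1/(2\alpha)$. So, given $u$, the total variation distance between the output and $\mathcal N(\alpha\chi_A(u),1)$ is at most
$$\Pr\big[|Y|>1/(2\alpha)\big]\le(nT)^{-2}.$$

**Part (a).** Divide the covariates into $p'$ groups of size $q=\lceil1/\theta\rceil$. Label a value $x_j$ by $\lfloor4x_j\rfloor\in\mathbb Z_4$. Let $\sigma\in\mathbb Z_4$ be the sum of the labels in a group. The *sign* of the group is
$$\varphi(\sigma)=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^\sigma\big),$$
which equals $1,1,-1,-1$ for $\sigma=0,1,2,3$. Let $u(x)$ be the vector of group signs, and put $f(x)=\varepsilon\chi_A(u(x))$.

We choose the proposals so that each sign is independent of the past. Let
$$\beta=\frac{1-\theta}{\theta}\tan\frac{\pi}{4q}.$$
Since $\tan(\pi/4q)\le1/q\le\theta$, we have $\beta\le1-\theta$. Initial values are uniform, and different groups and units evolve independently.

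In each group, set $\varsigma=-1$ if the current $\sigma$ is even and $\varsigma=1$ if it is odd. Independently for each coordinate, let $\zeta_j=\varsigma$ with probability $\beta$, and let $\zeta_j$ be uniform on $\mathbb Z_4$ otherwise. The proposal is uniform on the interval whose label is the current label plus $\zeta_j$.

Given the past,
$$\mathbb E\,\mathrm i^{B_j\zeta_j}=1-\theta+\mathrm i\,\varsigma\theta\beta,$$
which has argument $\varsigma\pi/(4q)$. The conditional mean of the new sign is therefore a multiple of
$$\cos\Big(-\frac\pi4+\frac{\sigma\pi}2+\frac{\varsigma\pi}4\Big)=0 .$$
Hence the vectors $u(X^{zt})$ are independent and uniform.

To simulate the panel, go through the observations in time order and use one parity sample $(u,y)$ for each. Draw each group's indicators and values from their law given the past, conditioned on the sign prescribed by $u$. Rejection sampling does this with success probability $1/2$ per trial. The covariate process then has exactly the required law. Produce treated outcomes by the Gaussian step with $\alpha=\varepsilon$, and draw untreated outcomes from $\mathcal N(0,1)$. The total variation error is at most $1/(nT)$.

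**Part (b).** Let the initial values and proposals be independent and uniform. Put $u(x)_j=1$ if $x_j\ge\frac12$ and $u(x)_j=-1$ otherwise, and let $f(x)=\varepsilon\chi_A(u(x))$. Set
$$w=\lceil\theta^{-1}\log(100pnT)\rceil,\qquad w'=2w+1,\qquad\varepsilon^4=\frac1{100\,w'^{\,5}\,nT}.$$

Give each unit independent uniform priorities at times $1-w,\dots,T+w$. *Mark* $(z,t)$ if its priority is the largest of that unit within distance $w$. The mark indicators $I_{zt}$ have mean $1/w'$, and they are independent among observations whose times are congruent modulo $w'$. Two marks of the same unit are more than $w$ periods apart.

Draw the update indicators. With probability at least $0.99$, every covariate is updated in every $w$ consecutive periods. In that case, no spell between updates contains two marks.

Give each marked observation a parity sample $(u,y)$. For each $j$, draw the value of the spell containing it uniformly from the half of $[0,1)$ prescribed by $u_j$. Draw the values of all other spells uniformly. Given the indicators, the covariates then have the required law and are independent of the marks.

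At marked treated observations, use the Gaussian step with $\alpha=w'\varepsilon$, which is admissible for large $nT$. Draw all other outcomes from $\mathcal N(0,1)$.

Up to total variation error $0.01+1/(nT)$, the outcomes are now Gaussian with means $w'I_{zt}f(X^{zt})W_{zt}$. Condition on the covariates and average over the marks. Put $\zeta_{zt}=w'I_{zt}-1$, and let $\zeta'$ be an independent copy. The chi-square divergence of this mixture from the required law satisfies
$$1+\chi^2=\mathbb E\exp\Big(\varepsilon^2\sum_{z,t}W_{zt}\zeta_{zt}\zeta'_{zt}\Big).$$
Each product $\zeta_{zt}\zeta'_{zt}$ has mean zero and absolute value at most $w'^{\,2}$. Apply Hölder's inequality across the $w'$ residue classes and Hoeffding's lemma within each. This gives
$$1+\chi^2\le\exp\big(w'^{\,5}\varepsilon^4nT/2\big)=e^{1/200}.$$
The resulting total variation distance is at most $\frac12\sqrt{\chi^2}<0.04$. The total error is thus below $1/10$ for large $nT$.

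**Coverage.** In both constructions, every $X^{zt}$ is uniform. This is clear in (b). In (a), the label increments for $\varsigma=1$ and $\varsigma=-1$ are negatives of each other in law, so the parity of their sum has the same law in both cases. The transition matrix on $\mathbb Z_4^q$ therefore has column sums equal to one, and it preserves the uniform law. Positions within the intervals also remain independent and uniform.

Each event in Assumption 3.2(a) thus has probability bounded below by a constant depending on $s$ and $\theta$. Units are independent and contribute at most $T$ pairs each. By Chernoff's bound, Assumption 3.2(a) fails with probability $O(e^{-cN/T})$ for a suitable constant $\kappa$. Assumption 3.2(b) is automatic for $\kappa\le m^{-s}$.

**Recovering $A$.** For uniform $x$, let $\bar h(u)=\mathbb E[\hat h(x)\mid u(x)=u]$. Conditioning does not increase variance, so $\operatorname{Var}(\bar h-\varepsilon\chi_A)\le\varepsilon^2/9$.

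Let $u^{(i)}$ be $u$ with coordinate $i$ flipped. By Parseval's identity,
$$\tfrac14\,\mathbb E\big(\bar h(u)-\bar h(u^{(i)})\big)^2$$
is the sum of the squared Fourier coefficients of $\bar h$ over sets containing $i$. It is at least $4\varepsilon^2/9$ for $i\in A$, and at most $\varepsilon^2/9$ for $i\notin A$.

Four conditionally independent evaluations of $\hat h$ give a bounded unbiased estimate of this quantity. Averaging $O(\varepsilon^{-4}\log(2p))$ such estimates for each $i$ recovers $A$ with probability at least $0.99$. ∎
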